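\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title{The Largest Gain of Load Allocation over Uniform MDS Coding in Heterogeneous Clusters with Shifted Exponential Runtimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computation in a heterogeneous cluster can be accelerated by giving different loads to different workers. We determine the largest possible gain in the standard model, where runtimes are independent, shifted exponential and proportional to the load, loads are real numbers, and unfinished tasks return nothing. Let $\rho$ be the ratio of the largest shift parameter to the smallest. For every number of workers and all straggling parameters, the expected latency of an MDS code with equal loads and the best rate is within a factor $2+\log\rho$ of that of any load allocation. This constant is the best possible for every $\rho$. In particular, with a common shift, no allocation can more than halve the latency. The proof rests on an inequality for the expected order statistics of non-identical random variables. We also study allocations with at most $L$ distinct loads. In the limit of large clusters, and then of large $L$, their worst-case relative excess latency is asymptotic to $(\log\rho)/(2L)$ for fixed $\rho>1$, and to an explicit constant, about $1.27$, times $L^{-2}$ for $\rho=1$.
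\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} matrix computations are routinely divided among many workers, and a few slow workers can then delay the whole job. Lee \emph{et al.} \cite{Lee} showed that coding removes much of this delay. The data matrix is cut into $r$ equal blocks, an $(N,r)$ maximum distance separable (MDS) code produces one block for each of the $N$ workers, and the first $r$ responses determine the product. We call this the \emph{uniform} load allocation.

When the workers differ, it is natural to give them different loads. For shifted exponential runtimes, Reisizadeh \emph{et al.} \cite{HCMM} found an asymptotically optimal allocation and proved that it is $\Theta(\log N)$ times faster than uncoded computation. Kim, Park and Choi \cite{KPC} expressed the asymptotically optimal allocation for clusters made of groups of identical workers through the Lambert $W$ function. Later work added several masters and communication delay \cite{Sun}.

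These papers compare unequal loads with uniform \emph{coded} computation by simulation and experiment. In \cite{KPC}, the latency is reduced tenfold or more relative to the equal-load scheme of \cite{KSM}, in a cluster with a common shift, with $r$ held at $100$ while $N$ grows. On another cluster, for which the authors also tune the rate of the uniform code, the reduction is $10\%$. A footnote in \cite{KPC} further suggests handling fully heterogeneous workers by sorting them into groups, but does not quantify the loss. This leads to two questions. How much can any allocation gain over the best uniform one? How much of that gain survives if only $L$ distinct loads are used? To our knowledge, neither has been answered.

The closest results come from economics. As $N\to\infty$, choosing loads becomes equivalent to choosing prices for the segments of a market (Section \ref{sec:asym}). Malueg and Snyder \cite{MS} bound the gain from price discrimination by the number of segments. Bergemann, Castro and Weintraub \cite{BCW} bound it by $2$ for concave profit functions with a common bounded support, and show that it is unbounded when the supports differ. Through this equivalence, their theorem gives the factor $2$ for a common shift in the limit $N\to\infty$. We obtain the exact dependence on the shifts, and our bound holds for every finite cluster, where the latency is not a sum of per-worker terms.

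Finite clusters require control of the order statistics of non-identical variables. Litvak and Tikhomirov \cite{LT} compare their medians with quantiles of the averaged distribution up to constant factors. We prove an integrated comparison for their means that loses no factor.

\textit{Contribution:} In the model of Section \ref{sec:model}, with $\rho$ the ratio of the extreme shifts, we prove the following.
\begin{itemize}
\item In every cluster, the best uniform allocation is within a factor $2+\log\rho$ of every allocation. The same holds against adaptive schemes whose tasks have independent runtimes (Theorem \ref{thm:main}). Grouped clusters approach this factor (Theorem \ref{thm:tight}).
\item For large clusters, we bound the worst-case cost of using only $L$ loads (Theorem \ref{thm:levels}). We find its leading term as $L\to\infty$, which has order $1/L$ for $\rho>1$ and $1/L^2$ for $\rho=1$ (Theorem \ref{thm:many}).
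\item In every cluster, $O(\epsilon^{-1}\log(\rho/\epsilon))$ distinct loads suffice to come within a factor $1+\epsilon$ of the optimum (Theorem \ref{thm:finite}).
\end{itemize}

\textit{Notations:} We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Logarithms are natural. The $r$-th smallest of $X_1,\dots,X_N$ is $X_{r:N}$.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Computation Model}
A master wants the product $\bm A\mathbf x$, where $\bm A$ has $k$ rows. The rows are encoded with an MDS code, and worker $i\in[N]$ stores $kl_i$ coded rows. Thus the \emph{load} $l_i\ge0$ is measured as a fraction of the job. As in \cite{HCMM,KPC}, loads are real numbers, and a worker reports only when its whole task is done. The master can decode once the returned loads add up to at least $1$.

\subsection{Runtime Distribution Model}
Worker $i$ finishes at time $l_iX_i$, where $X_1,\dots,X_N$ are independent and
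\[
F_i(x)=\Pr(X_i\le x)=1-e^{-\mu_i(x-\alpha_i)^+}.
\]
Here $\mu_i>0$ is the straggling parameter and $\alpha_i>0$ is the shift. This is the model of \cite{KPC}, except that all workers may differ. A \emph{group} is a set of workers with the same parameters. The \emph{shift ratio} of the cluster is $\amax/\amin$, where $\amax=\max_i\alpha_i$ and $\amin=\min_i\alpha_i$.

\subsection{Problem Formulation}
For an allocation $\bm l$, the load returned by time $t$ and the latency are
\[
S(t)=\sum_{i\in[N]}l_i\mathbf 1\{l_iX_i\le t\},\qquad T(\bm l)=\inf\{t:S(t)\ge1\}.
\]
Let $\lambda_L$ be the infimum of $E[T(\bm l)]$ over allocations with at most $L$ distinct positive loads, and let $\lambda_\infty$ be the unrestricted infimum. A common load $l$ requires $r=\lceil1/l\rceil$ responses and is no better than the load $1/r$. Hence
\begin{equation}\label{eq:unif}
\lambda_1=\min_{r\in[N]}\frac{E[X_{r:N}]}{r}.
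\end{equation}
Our problem is to find how large $\lambda_L/\lambda_\infty$ can be.

We also consider \emph{adaptive schemes}. In these, each worker runs a sequence of tasks, one at a time. The master chooses their sizes, starts them and cancels them on the basis of the completions seen so far. A task of size $l$ on worker $i$ takes $l$ times a fresh independent copy of $X_i$, and a cancelled task returns nothing. A load allocation is the special case of one task per worker.

\section{Gain over Uniform Load Allocation}

We first bound the latency of every scheme from below. We then prove the inequality for order statistics and use it to bound $\lambda_1$ from above. Finally, we construct clusters that show that the resulting factor is exact.

\subsection{Lower Bound on the Expected Latency}
Define
\[
B=\sum_{i\in[N]}\frac1{E[X_i]}=\sum_{i\in[N]}\frac{\mu_i}{1+\alpha_i\mu_i}.
\]
The following is a work conservation bound in the spirit of \cite{AT}. It uses the ``new better than used in expectation'' property of the runtimes \cite{BP}.

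\begin{lemma}\label{lem:lower}
The latency $T$ of every load allocation and every adaptive scheme satisfies $E[T]\ge1/B$.
\end{lemma}

\begin{proof}
For $s\in[0,\infty]$ we have
\begin{equation}\label{eq:nbue}
E[\min\{X_i,s\}]\ge F_i(s)E[X_i].
\end{equation}
Indeed, the right side vanishes for $s\le\alpha_i$, and the left side equals $\alpha_i+F_i(s)/\mu_i$ for $s>\alpha_i$.

Assume $E[T]<\infty$. Consider the $j$-th task of worker $i$, let $X$ be its copy of $X_i$, and fix all other randomness. This determines whether the task is started, its size $l$, and the time $\sigma\in[0,\infty]$ for which it would run, until cancellation or the end of the job, if it never finished. For a load allocation, $\sigma$ is the latency without worker $i$.

The task is returned only if $lX\le\sigma$, and it occupies the worker for time $\min\{lX,\sigma\}$. By \eqref{eq:nbue} with $s=\sigma/l$, its expected returned load is at most its expected running time divided by $E[X_i]$. The running times on one worker add up to at most $T$, and the total returned load is at least $1$. Summing over $j$ and $i$ gives $1\le B\,E[T]$.
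\end{proof}

\subsection{Expected Order Statistics of Heterogeneous Workers}
In a large cluster, $E[X_{r:N}]$ is typically close to the time at which the expected number of finished workers reaches $r$. The next lemma turns this approximation into an inequality for every $N$.

\begin{lemma}\label{lem:order}
Let $X_1,\dots,X_N$ be independent random variables in $[a,\infty)$ with $\Pr(X_i>t)=\exp(-\int_a^th_i)$, where each hazard rate $h_i$ is bounded and nondecreasing. Put
\[
m(t)=\sum_{i\in[N]}\Pr(X_i\le t),\qquad Q(u)=\inf\{t\ge a:m(t)\ge u\}.
\]
Let $M$ be the function on $[0,N]$ that is linear between consecutive integers, with $M(0)=a$ and $M(r)=E[X_{r:N}]$ for $r\in[N]$. Then
\[
\int_0^xM(u)\,du\le\int_0^xQ(u)\,du\qquad\text{for all }x\in[0,N].
\]
\end{lemma}

\begin{proof}
By translation we may take $a=0$, and by monotone convergence we may take $x<N$. Let $A(t)=\{i:X_i>t\}$. For $A\subseteq[N]$, put $z_A=x-N+|A|$. We have
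\[
M(u)=E\int_0^\infty\min\{1,(u-N+|A(t)|)^+\}\,dt,
\]
because both sides agree at the integers and are linear between them. Therefore
\begin{equation}\label{eq:intM}
\int_0^xM(u)\,du=E\int_0^\infty H(z_{A(t)})\,dt,\qquad\text{where } H(z)=\int_0^{z^+}\min\{1,v\}\,dv.
\end{equation}

We bound this by a potential function. For $s\ge t$, define
\[
q_i(t,s)=\exp\Big(-\int_t^sh_i\Big),\qquad Y_A(t,s)=x-N+\sum_{i\in A}q_i(t,s),\qquad V_A(t)=\int_t^\infty Y_A(t,s)^+\,ds.
\]
As $s$ grows, $Y_A(t,s)$ decreases continuously from $z_A$ to $x-N<0$. Since $q_i(t,s)\le q_i(0,s-t)$, it is negative once $s-t$ exceeds a constant. Hence $V_A$ is bounded and Lipschitz. Moreover,
\begin{equation}\label{eq:V0}
V_{[N]}(0)=\int_0^\infty(x-m(s))^+ds=\int_0^xQ(u)\,du.
\end{equation}

The set $A(t)$ is a finite Markov chain that loses element $i$ at rate $h_i(t)$. By its forward equations, the derivative of $E[V_{A(t)}(t)]$ equals $E[\Delta_{A(t)}(t)]$ for almost every $t$, where
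\[
\Delta_A(t)=V_A'(t)+\sum_{i\in A}h_i(t)\big(V_{A\setminus\{i\}}(t)-V_A(t)\big).
\]
Omitting the arguments $(t,s)$, we have, for almost every $t$,
\begin{align*}
V_A'(t)&=-z_A^++\int_t^\infty\mathbf 1\{Y_A>0\}\sum_{i\in A}h_i(t)q_i\,ds,\\
V_{A\setminus\{i\}}(t)-V_A(t)&=-\int_t^\infty\min\{q_i,Y_A^+\}\,ds.
\end{align*}
It follows that
\[
\Delta_A(t)=-z_A^++\int_t^\infty\mathbf 1\{Y_A>0\}\sum_{i\in A}h_i(t)(q_i-Y_A)^+\,ds.
\]
When $Y_A>0$ we have $(q_i-Y_A)^+\le q_i(1-Y_A)^+$, since $q_i\le1$. We also have $h_i(t)\le h_i(s)$ and $\sum_{i\in A}h_i(s)q_i=-\partial Y_A/\partial s$. The substitution $v=Y_A(t,s)$ now gives
\[
\Delta_A(t)\le-z_A^++\int_0^{z_A^+}(1-v)^+dv=-H(z_A).
\]
Integrating over $t$ and using $V_A\ge0$, we obtain $E\int_0^\infty H(z_{A(t)})\,dt\le V_{[N]}(0)$. The lemma follows from \eqref{eq:intM} and \eqref{eq:V0}.
\end{proof}

\subsection{Latency of the Best Uniform Load Allocation}

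\begin{theorem}\label{thm:main}
In every cluster with shift ratio at most $\rho$,
\[
\frac1B\le\lambda_\infty\le\lambda_1\le\frac{2+\log\rho}{B}.
\]
Moreover, every adaptive scheme has expected latency at least $\lambda_1/(2+\log\rho)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lower}, only the upper bound on $\lambda_1$ needs proof. Define the nonincreasing function
\[
\psi(x)=\begin{cases}
1/\amin,&0\le x\le\amin,\\
1/x,&\amin\le x\le\amax,\\
e^{1-x/\amax}/\amax,&x\ge\amax.
\end{cases}
\]
Its integral over $[0,\infty)$ is $2+\log(\amax/\amin)$. For $x\ge\amin$,
\[
\psi(x)=\max_{\amin\le\alpha\le\amax}\frac{e^{1-x/\alpha}}{\alpha},
\]
and the maximum is attained at $\alpha=\min\{x,\amax\}$. So $\psi$ is convex on $[\amin,\infty)$, where it also has a bounded continuous derivative. Choosing $\alpha=\alpha_i$ gives
\begin{equation}\label{eq:psi}
E[\psi(X_i)]\ge\frac1{\alpha_i}E\big[e^{-(X_i-\alpha_i)/\alpha_i}\big]=\frac{\mu_i}{1+\alpha_i\mu_i}.
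\end{equation}

We apply Lemma \ref{lem:order} with $a=\amin$ and $h_i(t)=\mu_i\mathbf 1\{t\ge\alpha_i\}$, followed by the usual majorization argument \cite{MOA}. The function $w(u)=-\psi'(Q(u))$ is bounded, nonnegative and nonincreasing. Thus each set $\{w>v\}$ is an interval starting at $0$, or is empty. By convexity and Lemma \ref{lem:order},
\begin{equation}\label{eq:major}
\int_0^N\big(\psi(M)-\psi(Q)\big)du\ge\int_0^Nw\,(Q-M)\,du=\int_0^\infty\!\!\int_{\{w>v\}}(Q-M)\,du\,dv\ge0.
\end{equation}

By \eqref{eq:unif}, the inequality $M(u)\ge\lambda_1u$ holds at the integers, and hence on all of $[0,N]$. Together with \eqref{eq:psi} and \eqref{eq:major}, this gives
\[
B\le\sum_{i\in[N]}E[\psi(X_i)]=\int_0^N\psi(Q)\,du\le\int_0^N\psi(M)\,du\le\int_0^\infty\psi(\lambda_1u)\,du\le\frac{2+\log\rho}{\lambda_1}.\qedhere
\]
\end{proof}

\begin{remark}
The uniform code in Theorem \ref{thm:main} depends on the cluster only through the integer $r$. This integer must be tuned. With $r$ fixed, the latency stays above $\amin/r$ however many workers are added, as observed in \cite{KPC}.
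\end{remark}

\subsection{Asymptotic Behavior of $\lambda_L$ and Tightness}\label{sec:asym}
Let $g_i(u)=uF_i(1/u)$ and $g_i(0)=0$, so that $E[S(t)]=t\sum_ig_i(l_i/t)$. We call the argument $u$ a \emph{level}. It corresponds to a price in \cite{BCW}, and $g_i$ corresponds to the profit from one segment. We have
\[
g_i(u)=u\big(1-e^{\alpha_i\mu_i-\mu_i/u}\big)\quad\text{for }0<u\le1/\alpha_i,
\]
and $g_i(u)=0$ for larger $u$. Differentiation shows that $g_i$ is strictly concave on $[0,1/\alpha_i]$. Let $y_i>0$ solve $y_i-\log(1+y_i)=\alpha_i\mu_i$. The maximizer and the maximum of $g_i$ are
\[
u_i=\frac{\mu_i}{y_i}=\frac{\kappa(y_i)}{\alpha_i},\qquad c_i=\frac{\mu_i}{1+y_i},\qquad\text{where }\kappa(y)=1-\frac{\log(1+y)}y.
\]
The function $\kappa$ increases from $0$ to $1$. Define
\[
C_L=\max_{|U|\le L}\ \sum_{i\in[N]}\max_{u\in U}g_i(u),\qquad C_\infty=\sum_{i\in[N]}c_i .
\]
Since $1+y_i=-W_{-1}(-e^{-1-\alpha_i\mu_i})$, the latency $T^\star$ of \cite[Theorem 2]{KPC} is $1/C_\infty$, and the loads proposed there are $T^\star u_i$. The next lemma is a quantitative version, for $L$ levels, of the concentration argument in \cite{HCMM}. It is proved in Appendix \ref{app:fluid}.

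\begin{lemma}\label{lem:fluid}
Let $L\in\mathbb N\cup\{\infty\}$ and $\epsilon\in(0,1)$. If $\delta=4/(\epsilon^2\amin C_L)<1$, then
\[
(1-\epsilon)(1-\delta)\le C_L\lambda_L\le\frac{1+\epsilon}{1-\delta}.
\]
\end{lemma}

Let $\Gamma_L(\rho)$ be the supremum of $C_\infty/C_L$ over clusters with shift ratio at most $\rho$. Replacing each worker by $j$ copies multiplies $C_L$ and $C_\infty$ by $j$. By Lemma \ref{lem:fluid}, $\lambda_L/\lambda_\infty$ then tends to $C_\infty/C_L$ as $j\to\infty$. In particular, Theorem \ref{thm:main} gives $\Gamma_L(\rho)\le\Gamma_1(\rho)\le2+\log\rho$.

Call a sequence of clusters \emph{large} if $T^\star/\amin\to0$. This includes the regime of \cite{KPC}, in which fixed groups grow. Along a large sequence with shift ratios at most $\rho$, we have $\amin C_L\ge\amin C_\infty/(2+\log\rho)\to\infty$. So Lemma \ref{lem:fluid} shows that $\Gamma_L(\rho)$ is exactly the worst limiting value of $\lambda_L/\lambda_\infty$ for large clusters.

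In computing $\Gamma_L(\rho)$, we rescale time so that all shifts lie in $[1/\rho,1]$. We may also let the group sizes be nonnegative real numbers, because $C_L$ and $C_\infty$ are continuous and homogeneous in them.

\begin{theorem}\label{thm:tight}
For every $\rho\ge1$, the supremum of $\lambda_1/\lambda_\infty$ over clusters with shift ratio at most $\rho$ equals
\[
\Gamma_1(\rho)=2+\log\rho.
\]
For $\rho=1$, it is approached by clusters with two groups.
\end{theorem}

\begin{proof}
It remains to show that $\Gamma_1(\rho)\ge2+\log\rho$. We combine the equal-revenue construction of pricing theory (see \cite[Proposition 4]{BCW}) with one large group of slow workers.

Fix $J\in\mathbb N$ and $\eta>0$, and put $v_j=\rho^{j/J}$ for $0\le j\le J$. Fast group $j$ has shift $1/v_j$, straggling parameter $1/\eta$, and size
\[
N_j=\frac1{v_j}-\frac1{v_{j+1}}\quad(j<J),\qquad N_J=\frac1{v_J}.
\]
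Its workers satisfy $g(u)\le u\mathbf 1\{u\le v_j\}$, and $c\to v_j$ as $\eta\to0$. Since $\sum_{j'\ge j}N_{j'}=1/v_j$, the fast groups contribute at most $\min\{u,1\}$ at level $u$.

The slow group has shift $1$, straggling parameter $\eta$, and size $1/\eta$. Its workers satisfy $g(u)\le\eta(1-u)^+$, and $c/\eta\to1$ as $\eta\to0$. This group contributes at most $(1-u)^+$ at level $u$.

Hence $C_1\le1$, whereas $C_\infty\to2+J(1-\rho^{-1/J})$ as $\eta\to0$. The latter tends to $2+\log\rho$ as $J\to\infty$. If $\rho=1$, only one fast group is nonempty.
\end{proof}

\section{Load Allocation with $L$ Distinct Loads}

Any method that sorts the workers into $L$ classes and gives one load to each class has expected latency at least $\lambda_L$. The results of this section therefore describe the best that such methods can guarantee.

\subsection{Bounds for Every $L$}
Let $\varphi(z)=z/(1-e^{-z})$, with $\varphi(0)=1$. The upper bound below builds on the triangular minorant and random price used in \cite{BCW}.

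\begin{theorem}\label{thm:levels}
For all $L\in\mathbb N$ and $\rho\ge1$,
\[
\max\left\{\frac{2+\log\rho}L,\ \varphi\Big(\frac{\log\rho}L\Big)\right\}\le\Gamma_L(\rho)\le\varphi\Big(\frac{2+\log\rho}L\Big).
\]
In particular, for fixed $L$, we have $\Gamma_L(\rho)=(2+\log\rho)/L+o(1)$ as $\rho\to\infty$.
\end{theorem}

\begin{proof}
The first lower bound follows from $C_L\le LC_1$ and Theorem \ref{thm:tight}.

For the second, let $\rho>1$ and keep only the fast groups $j<J$ from the proof of Theorem \ref{thm:tight}. Replace their functions $g$ by the upper bounds $u\mathbf 1\{u\le v_j\}$. The best levels $a_1\le\dots\le a_L$ can then be taken among $v_0,\dots,v_J$. With $a_{L+1}=\rho$, the inequality of arithmetic and geometric means gives
\[
C_L\le\sum_{j\in[L]}a_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\le L(1-\rho^{-1/L}).
\]
The bound follows, since $C_\infty\to\log\rho$ as $\eta\to0$ and then $J\to\infty$.

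For the upper bound, let $\nu$ be the measure with density $2$ on $[0,1]$ and density $1/u$ on $[1,\rho]$. Its mass is $Lz$, where $z=(2+\log\rho)/L$. Draw $\xi$ uniformly from $[0,1]$. Let $U$ consist of the $L$ points $u$ with $\nu([0,u])=(\xi+j)z$, for $0\le j<L$. An interval $I\subseteq[0,\rho]$ meets $U$ with probability $\min\{1,\nu(I)/z\}$.

Fix a worker $i$ and put $v=\max\{1,u_i\}$. For $\theta\in(0,1)$, concavity gives $g_i\ge\theta c_i$ on
\[
I_\theta=[\theta u_i,\ \theta u_i+(1-\theta)/\alpha_i]\subseteq[0,\rho].
\]
If $u_i\ge1$, this interval contains $[\theta v,v]$. Otherwise it contains a subinterval of $[0,1]$ of length $1-\theta$. In both cases $\nu(I_\theta)\ge\nu([\theta v,v])$. Hence
\begin{equation}\label{eq:window}
E\Big[\max_{u\in U}g_i(u)\Big]\ge\frac{c_i}z\int_0^1\min\{z,\nu([\theta v,v])\}\,d\theta\ge\frac{c_i}z\int_0^1\min\{z,\log(1/\theta)\}\,d\theta=\frac{c_i}{\varphi(z)}.
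\end{equation}
To check the second inequality, note that the integrands agree for $\theta\ge1/v$. On the remaining range, substitute $s=\theta v$ and put $b=(z-\log v)^+$. The difference of the two integrals, multiplied by $v$, is
\[
\int_0^1\big(\min\{b,2(1-s)\}-\min\{b,\log(1/s)\}\big)\,ds=\int_0^b\big((1-x/2)^+-e^{-x}\big)\,dx.
\]
The last integrand changes sign once, from positive to negative, and its integral over $[0,\infty)$ is zero. So the difference is nonnegative. Summing \eqref{eq:window} over $i$ gives $C_L\ge C_\infty/\varphi(z)$.
\end{proof}

\subsection{Asymptotic Behavior of $\Gamma_L(\rho)$}
Define the \emph{loss} of worker $i$ at level $u$ as $D_i(u)=1-g_i(u)/c_i$. Then
\begin{equation}\label{eq:avg}
1-\frac{C_L}{C_\infty}=\min_{|U|\le L}\sum_{i\in[N]}\frac{c_i}{C_\infty}\min_{u\in U}D_i(u).
\end{equation}
Substituting $e^{\alpha_i\mu_i}=e^{y_i}/(1+y_i)$ gives, for $0<u\le1/\alpha_i$,
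\begin{equation}\label{eq:loss}
D_i(u)=\frac{u}{u_iy_i}\,(e^w-1-w),\qquad w=\frac{y_i(u-u_i)}u.
\end{equation}
Since $e^w-1-w\le\min\{-w,w^2/2\}$ for $w\le0$, we have
\begin{equation}\label{eq:down}
D_i(u)\le\min\left\{1-\frac u{u_i},\ \frac{y_i(u_i-u)^2}{2uu_i}\right\}\qquad\text{for }0<u\le u_i.
\end{equation}
The next lemma handles extreme straggling parameters. It is proved in Appendix \ref{app:ends}.

\begin{lemma}\label{lem:ends}
There is an absolute constant $K$ with the following property. For $J\in\mathbb N$ and $\delta\in(0,1/2]$, there is a set of at most $2J$ levels such that every worker with $\alpha_i\le1$ and $u_i\in(0,\delta]\cup[1-\delta,1]$ has loss at most $K\delta^{2/3}/J^2$ at one of them.
\end{lemma}

\begin{theorem}\label{thm:many}
As $L\to\infty$,
\begin{align}
\Gamma_L(\rho)&=1+\frac{\log\rho}{2L}+O(L^{-4/3})\qquad\text{for each fixed }\rho>1,\label{eq:manyA}\\
\Gamma_L(1)&=1+\frac{\beta^2+o(1)}{24L^2},\qquad\text{where }\beta=-\int_0^\infty\log\Big(1-\frac{\log(1+x^2)}{x^2}\Big)dx.\label{eq:manyB}
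\end{align}
\end{theorem}

Numerical integration gives $\beta\approx5.51$ and $\beta^2/24\approx1.27$.

\begin{proof}
The lower bound in \eqref{eq:manyA} follows from Theorem \ref{thm:levels}, since $\varphi(z)=1+z/2+O(z^2)$. For the upper bound, use Lemma \ref{lem:ends} with $\delta=1/2$ and $J=\lceil L^{2/3}\rceil$. Every worker with $u_i\le1$ then has loss $O(L^{-4/3})$.

Put $L'=L-2J-1$ and $z=(\log\rho)/L'$. Add the levels $e^{(\xi+j-1)z}$ for $0\le j\le L'$, with $\xi$ uniform on $[0,1]$. For a worker with $1<u_i<\rho$, let $u$ be the largest added level below $u_i$. Then $\log(u_i/u)$ is uniform on $[0,z]$, so the expected loss is at most $z/2$ by \eqref{eq:down}. Now \eqref{eq:avg} gives \eqref{eq:manyA}.

For \eqref{eq:manyB} we use the companding method of high-resolution quantization \cite{GN}. All shifts equal $1$, so a worker is determined by its best level $v=\kappa(y)\in(0,1)$, and only levels in $[0,1]$ matter. Write $y(v)$ and $D_v$ for its parameter and its loss, and define
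\[
s(v)=\int_0^v\frac{\sqrt{y(x)}}x\,dx.
\]
We have $\kappa(y)\sim y/2$ as $y\to0$ and $1-\kappa(y)\sim(\log y)/y$ as $y\to\infty$. Integration by parts therefore gives $s(1)=\int_0^\infty\sqrt y\,d\log\kappa(y)=\beta<\infty$. By \eqref{eq:loss},
\begin{equation}\label{eq:quad}
D_v(u)=\big(\tfrac12+o(1)\big)\big(s(u)-s(v)\big)^2\qquad\text{as }u-v\to0,
\end{equation}
uniformly for $v$ in compact subsets of $(0,1)$.

\emph{Upper bound.} Fix $\epsilon\in(0,1/4)$, and choose $\delta\in(0,1/2)$ with $K\delta^{2/3}/\epsilon^2\le\beta^2/24$. Use Lemma \ref{lem:ends} with $J=\lceil\epsilon L\rceil$. Workers with $v\notin[\delta,1-\delta]$ then have loss at most $\beta^2/(24L^2)$.

Place the other $L'=L-2J$ levels at $s^{-1}((\xi+j)\beta/L')$, for $0\le j<L'$. If $L$ is large and $v\in[\delta,1-\delta]$, the distance from $s(v)$ to the nearest point of this grid is uniform on $[0,\beta/(2L')]$. By \eqref{eq:quad}, the expected loss is at most $(\beta^2+o(1))/(24L'^2)$. Using \eqref{eq:avg} and letting $\epsilon\to0$, we obtain $\limsup_L L^2(1-1/\Gamma_L(1))\le\beta^2/24$.

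\emph{Lower bound.} Fix $\delta\in(0,1/2)$. Put $\beta'=s(1-\delta)-s(\delta)$ and $d_0=\beta'/(2L)$. By concavity, $D_v(u)$ increases as $u$ moves away from $v$ in either direction. So \eqref{eq:quad} gives
\[
D_v(u)\ge\big(\tfrac12-o(1)\big)\min\{|s(u)-s(v)|,d_0\}^2
\]
as $L\to\infty$, uniformly for $v\in[\delta,1-\delta]$ and $u\in[0,1]$.

Draw $v$ so that $s(v)$ is uniform on $[s(\delta),s(1-\delta)]$. For any set $U$ of at most $L$ levels, the distance $d$ from $s(v)$ to $s(U)$ satisfies $\Pr(d\le x)\le x/d_0$. Hence $E[\min\{d,d_0\}^2]\ge d_0^2/3$, and
\[
E\Big[\min_{u\in U}D_v(u)\Big]\ge\frac{\beta'^2-o(1)}{24L^2}.
\]
The function $D_v(u)$ is uniformly continuous on $[\delta,1-\delta]\times[0,1]$. For each $L$, we can therefore replace the law of $v$ by a finitely supported law $(p_v)$ while changing the left side by at most $L^{-3}$ for every $U$. Give the group with best level $v$ the size $p_v/c_v$, where $c_v$ is its value of $c$. The weights in \eqref{eq:avg} are then $p_v$. Letting $L\to\infty$ and then $\delta\to0$ completes the proof.
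\end{proof}

\subsection{Clusters of Any Size}
Theorems \ref{thm:levels} and \ref{thm:many} concern large clusters. The following bound needs no assumption on the size. It is proved in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:finite}
There is an absolute constant $K'$ such that, for every $\epsilon\in(0,1/2]$ and every cluster with shift ratio at most $\rho$,
\[
\lambda_L\le(1+\epsilon)\lambda_\infty\qquad\text{whenever }L\ge K'\epsilon^{-1}\log(\rho/\epsilon).
\]
\end{theorem}

Since $\varphi(z)\ge1+z/2$, Theorem \ref{thm:levels} shows that such a guarantee requires $L\ge(\log\rho)/(2\epsilon)$. Theorem \ref{thm:finite} thus has the optimal order when $\rho\ge1/\epsilon$.

\section{Numerical Example}

Consider the five-group cluster simulated in \cite{KPC}. The groups contain fractions $(3,4,5,6,7)/25$ of the workers, the straggling parameters are $(16,12,8,4,1)$, and all shifts equal $1$. The values of $c$ are approximately $(0.800,0.762,0.699,0.577,0.318)$, so $C_\infty\approx0.585N$.

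The single level $u=3/4$ gives $\sum_ig_i(3/4)\approx0.539N$. It corresponds to a uniform code of rate about $0.72$. As $N\to\infty$, the optimal allocation therefore gains a factor below $1.09$ over the best uniform one. By Theorem \ref{thm:main}, no change to the number of workers, the group sizes or the straggling parameters can raise this factor above $2$.

\section{Conclusion}

For independent shifted exponential runtimes, the largest gain of load allocation over the best uniform MDS code is exactly $2+\log\rho$. Differences in the straggling parameters alone are worth at most a factor of two, and a gain of $\gamma$ requires shifts that differ by a factor of at least $e^{\gamma-2}$. In large clusters, the shifts also decide whether the worst-case cost of using $L$ loads decays like $1/L$ or like $1/L^2$. We have not determined $\Gamma_L(\rho)$ exactly for a given $L\ge2$, nor whether small clusters can have $\lambda_L/\lambda_\infty>\Gamma_L(\rho)$ for such $L$.

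\appendices

\section{Proof of Lemma \ref{lem:fluid}}\label{app:fluid}
We first recall a standard property from reliability theory \cite{BP}. We have $1-F_i(s+t)\le(1-F_i(s))(1-F_i(t))$. So the set of workers finished at time $s+t$ stochastically dominates the union of independent copies of the sets finished at times $s$ and $t$. The latency of any allocation thus satisfies $\Pr(T>s+t)\le\Pr(T>s)\Pr(T>t)$. Integrating over consecutive intervals of length $t$ gives
\begin{equation}\label{eq:restart}
E[T]\le\frac{E[\min\{T,t\}]}{\Pr(T\le t)}.
\end{equation}

Only workers with $l_i\le t/\amin$ can finish by time $t$. Hence $\operatorname{Var}S(t)\le(t/\amin)E[S(t)]$.

Take any allocation with at most $L$ distinct positive loads, and let $t=(1-\epsilon)/C_L$. Then $E[S(t)]\le1-\epsilon$, and Chebyshev's inequality gives $\Pr(T\le t)\le\delta$. Thus $E[T]\ge(1-\delta)t$, which is the lower bound.

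Next let $t=(1+\epsilon)/C_L$. Give each worker $t$ times its best level in a set that attains $C_L$. Then $E[S(t)]=1+\epsilon$ and $\operatorname{Var}S(t)\le4/(\amin C_L)$, so $\Pr(T>t)\le\delta$. The upper bound follows from \eqref{eq:restart}.\hfill$\square$

\section{Proof of Lemma \ref{lem:ends}}\label{app:ends}
We first show that
\begin{equation}\label{eq:up}
g_i(u')\ge(1-\alpha_iu')\,g_i(u)\qquad\text{for }0\le u\le u'\le1/\alpha_i.
\end{equation}
Concavity of $1-e^{-x}$ gives $g_i(u')\ge(1-\alpha_iu')\,u'(1-e^{-\mu_i/u'})$. The function $u(1-e^{-\mu_i/u})$ is increasing and is at least $g_i(u)$. This proves \eqref{eq:up}.

Since $\alpha_i\le1$, we have $\kappa(y_i)\le u_i$. As $\kappa$ is increasing and $\kappa(y)\sim y/2$ near $0$, it follows that $y_i=O(u_i)$ when $u_i\le1/2$. Also, $1-\kappa(y)\le4y^{-3/4}$, so $y_i=O((1-u_i)^{-4/3})$ when $u_i<1$. All implied constants are absolute.

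Use the levels $a_j=\delta(j/J)^2$ and $b_j=1-\delta(j/J)^3$ for $j\in[J]$. There are four cases.
\begin{itemize}
\item If $u_i\le a_1$, then $D_i(a_1)\le\delta/J^2$ by \eqref{eq:up}.
\item If $a_j\le u_i\le a_{j+1}$, then $D_i(a_j)=O((a_{j+1}-a_j)^2/a_j)=O(\delta/J^2)$ by \eqref{eq:down}.
\item If $b_1\le u_i\le1$, then $D_i(b_1)\le\delta/J^3$ by \eqref{eq:down}.
\item If $b_{j+1}\le u_i\le b_j$, then $y_i=O(\delta^{-4/3}J^4/j^4)$ and $(u_i-b_{j+1})^2=O(\delta^2j^4/J^6)$. Since $b_{j+1}\ge1/2$, \eqref{eq:down} gives $D_i(b_{j+1})=O(\delta^{2/3}/J^2)$.\hfill$\square$
\end{itemize}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
It suffices to obtain a factor $1+O(\epsilon)$ for $\epsilon\le1/6$, since $\epsilon$ can then be rescaled. Take an allocation $\bm l$ whose latency $T$ has finite mean, and rescale time so that $E[T]=1$. If $\amax\le\epsilon$, then Lemma \ref{lem:lower} gives
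\[
\lambda_1\le E[X_{1:N}]\le\amax+\frac1{\sum_i\mu_i}\le\epsilon+\frac1B\le1+\epsilon.
\]

Suppose now that $\amax>\epsilon$. Put $a=\epsilon^5/\amax\le\epsilon^4$ and $b=1/(\epsilon\amin)$. Form $\bm l'$ by raising all loads below $a$ to $a$ and setting all loads above $b$ to $0$. Let $T'$ be the time at which $\bm l'$ has returned a total load of at least $1-3\epsilon$.

Fix $t\in[\epsilon,1/\epsilon]$. No worker with $l_i>b$ can finish by time $t$. Let $Z$ and $Z'$ be the total loads returned by time $t$, under $\bm l$ and $\bm l'$ respectively, by the workers with $l_i<a$. By \eqref{eq:up}, $E[Z']\ge(1-\epsilon)E[Z]$. Since $\operatorname{Var}Z\le aE[Z]$, Chebyshev's inequality gives
\[
\Pr\big(|Z-E[Z]|>\epsilon\max\{1,E[Z]\}\big)\le a/\epsilon^2\le\epsilon^2.
\]
Outside this event, $\min\{Z,1\}$ is within $\epsilon$ of $\min\{E[Z],1\}$. The same statements hold for $Z'$. With probability at least $1-2\epsilon^2$, we therefore have $\min\{Z',1\}\ge\min\{Z,1\}-3\epsilon$. The workers with $a\le l_i\le b$ are unchanged, so
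\[
\Pr(T'>t)\le\Pr(T>t)+2\epsilon^2.
\]

Integrating gives $E[\min\{T',1/\epsilon\}]\le1+3\epsilon$. Markov's inequality for $T$ gives $\Pr(T'>1/\epsilon)\le2\epsilon$. The allocation $\bm l'/(1-3\epsilon)$ has latency $T'/(1-3\epsilon)$, so its expected latency is $1+O(\epsilon)$ by \eqref{eq:restart}.

Finally, round each of its positive loads up to an integer power of $1+\epsilon$. This multiplies the latency by at most $1+\epsilon$. Since $b/a\le\rho/\epsilon^6$, only $O(\epsilon^{-1}\log(\rho/\epsilon))$ distinct loads remain.\hfill$\square$

\begin{thebibliography}{12}
\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{HCMM} A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, ``Coded computation over heterogeneous clusters,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 7, 2019.
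\bibitem{KPC} D. Kim, H. Park, and J. Choi, ``Optimal load allocation for coded distributed computation in heterogeneous clusters,'' arXiv:1904.09496, 2019.
\bibitem{Sun} Y. Sun, F. Zhang, J. Zhao, S. Zhou, Z. Niu, and D. G\"und\"uz, ``Coded computation across shared heterogeneous workers with communication delay,'' arXiv:2109.11246, 2021.
\bibitem{KSM} M. Kim, J. Sohn, and J. Moon, ``Coded matrix multiplication on a group-based model,'' arXiv:1901.05162, 2019.
\bibitem{MS} D. A. Malueg and C. M. Snyder, ``Bounding the relative profitability of price discrimination,'' \emph{Int. J. Ind. Organ.}, vol. 24, 2006.
\bibitem{BCW} D. Bergemann, F. Castro, and G. Weintraub, ``Third-degree price discrimination versus uniform pricing,'' arXiv:1912.05164, version of November 2021.
\bibitem{LT} A. E. Litvak and K. Tikhomirov, ``Estimates for order statistics in terms of quantiles,'' arXiv:1901.07398, 2019.
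\bibitem{AT} M. A. Attia and R. Tandon, ``Combating computational heterogeneity in large-scale distributed computing via work exchange,'' arXiv:1711.08452, 2017.
\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{GN} R. M. Gray and D. L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 6, 1998.
\end{thebibliography}

\end{document}
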